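# How Many Multipliers Does a Separation Function Need? Sharp Lower Bounds in Image Space Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper deals with the least size of a regular weak separation function for an extremum problem with $m$ inequality constraints. We consider separation functions whose infimum over the parameters recovers the primal problem. They are measured by the number $d$ of parameters and by a length $s$, which counts arbitrary univariate operations and leaves additions and multiplications free. First, every such function with $s<m$ has a positive duality gap on one fixed bilinear program, whatever its parameter set. Second, $d+s\ge m$ if the function is built from continuously differentiable operations and is pseudoconvex on a convex parameter set. Third, $m\le b(d+s)$ if it is built from semialgebraic operations, is continuous on a parameter set with dense interior, and its strict sublevel sets in that interior have at most $b$ components, all contractible. All three bounds are attained.

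**Keywords** Image space analysis · Separation function · Nonlinear Lagrangian · Duality gap · Algebraically constructible function

## 1 Introduction

This paper studies how small a duality scheme for a constrained extremum problem can be. We ask how many multipliers and how many nonpolynomial operations such a scheme must use, and we treat the question by means of the image space analysis (for short, ISA).

The ISA, developed by Giannessi [1, 2], expresses optimality as the disjointness of the image of a problem from a fixed cone. The disjointness is proved by a parametric family of separation functions. Zhu and Li [3] attached a generalized Lagrange function and a dual problem to every regular weak separation function. Under one assumption on the infimum over the parameters, they obtained weak duality and characterized saddle points. Their parameter set is arbitrary, so their framework allows all these schemes to be compared.

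Much is known about which schemes have no duality gap. Rockafellar [4] treated the quadratic augmented Lagrangian. Rubinov et al. [5] and Wang et al. [6] gave necessary and sufficient conditions for broad classes of nonlinear Lagrangians. Dolgopolik [7] unified the theory of exactness, and the recent paper [8] relates exactness of the sharp Lagrangian to calmness through the ISA. We know of no lower bound on the size of a general scheme in this literature. The standard examples nevertheless suggest one. For $m$ constraints, the classic Lagrangian uses $m$ multipliers and only arithmetic. A penalty function uses one multiplier and $m$ minima. The augmented Lagrangian, which closes the gap, also uses $m$ nonpolynomial operations.

The closest lower bounds come from other areas. The orthant $\mathbb R^m_+$ cannot be described by fewer than $m$ polynomial inequalities; see [9, Sect. 6.5], Grötschel and Henk [10], and the exact result for all polyhedra by Averkov and Bröcker [11]. Rabin's theorem says that a decision tree needs $m$ sign tests to recognize the orthant; see [12–14]. These results concern finitely many sign conditions. A separation function may use the value of a polynomial in any way, and its dual problem optimizes over a continuum of parameters.

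Motivated by [3, 10, 12], we introduce the length $s$ of a separation function and prove the following under the assumption of [3].

- If $s<m$, there is a duality gap on an explicit bilinear program over a box. Neither the parameter set nor the operations need any regularity (Theorem 3.1).
- If the function is pseudoconvex on a convex set of $d$ parameters and its operations are $C^1$, then $d+s\ge m$ (Theorem 3.2). Thus, each multiplier saved costs one nonpolynomial operation.
- If the operations are semialgebraic, the function is continuous on a parameter set with dense interior, and its strict sublevel sets there consist of at most $b$ contractible components, then $m\le b(d+s)$ (Theorem 3.3).

All these bounds are sharp. The proofs rest on the theory of algebraically constructible functions of McCrory, Parusiński and Szafraniec [15–17]. That theory applies to semialgebraic objects only. The main step for the first two theorems is to replace arbitrary operations, and an arbitrary convex parameter set, by semialgebraic sets of controlled dimension and bounded complexity.

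The paper is arranged as follows. In Sect. 2, we define the length and collect the tools from real algebraic geometry. In Sect. 3, we prove the three bounds and their sharpness. Section 4 contains some conclusions.

## 2 Preliminaries and the Length of a Separation Function

Let $m\ge1$, let $X$ be a metric space, and let $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$. We consider the feasible problem

$$\text{(P)}\qquad \min f(x),\quad\text{s.t.}\quad x\in X,\quad g(x)\in\mathbb R^m_+ .$$

Put $n:=m+1$. A point of the image space $\mathbb R^n$ is written $z=(z_0,\dots,z_m)=(u,v)$, and $\mathcal H:=\mathbb R_{++}\times\mathbb R^m_+$.

**Definition 2.1** (See [2, 3]) Given a set $\Pi$, a function $w:\mathbb R^n\times\Pi\to\mathbb R$ is a regular weak separation function iff
$$\mathcal H=\{z\mid w(z;\pi)>0,\ \forall\pi\in\Pi\}.$$

**Assumption $\mathcal A$** (See [3]) $w$ is a regular weak separation function, $w(1,0;\pi)=1$ for all $\pi\in\Pi$, and

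$$\inf_{\pi\in\Pi}w(u,v;\pi)=\begin{cases}u,&\text{if } v\in\mathbb R^m_+,\\-\infty,&\text{otherwise.}\end{cases}\tag{1}$$

Our lower bounds use only (1). For a reference point $\bar x\in X$, the generalized Lagrange function and the dual value are

$$L_w(x,\pi):=f(\bar x)-w\big(f(\bar x)-f(x),g(x);\pi\big),\qquad \alpha_w:=\sup_{\pi\in\Pi}\inf_{x\in X}L_w(x,\pi).$$

By (1), $\alpha_w$ is at most the optimal value of (P). The dual problems of [3] use only parameters at which the inner infimum is attained. Their values are at most $\alpha_w$, so a gap for $\alpha_w$ is a gap for each of them.

Let $\mathcal P_D$ be the finite-dimensional space of polynomials on $\mathbb R^n$ of degree at most $D$.

**Definition 2.2** A representation of $w$ of length $s\ge0$ and degree $D$ consists of maps $C_j:\Pi\times\mathbb R^{j-1}\to\mathcal P_D$, $j=1,\dots,s+1$, such that, for every $(z,\pi)$, the recursion

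$$t_j:=C_j(\pi,t_1,\dots,t_{j-1})(z),\qquad j=1,\dots,s+1,\tag{2}$$

gives $t_{s+1}=w(z;\pi)$. The same definition applies to functions of $z$ alone.

No regularity of the maps $C_j$ is required, and the length can always be increased by idle steps.

*Remark 2.1* Suppose that $w$ is computed from $z$ and from arbitrary functions of $\pi$ by a fixed finite sequence of additions, multiplications and $s$ evaluations of univariate functions. The latter may be absolute values, roots, reciprocals, exponentials or anything else, and may depend on $\pi$. Taking $t_j$ to be the argument of the $j$th evaluation gives a representation of length $s$.

*Example 2.1* The linear function $u+\langle\lambda,v\rangle$ has length $0$. The function
$$u+\frac1{2r}\sum_{i=1}^m\big(\lambda_i^2-\max\{0,\lambda_i-rv_i\}^2\big),\qquad(\lambda,r)\in\mathbb R^m_+\times\mathbb R_{++},$$
which generates the augmented Lagrangian of [4], has a representation of length $m$. The minimum of $s+1$ polynomials $q_0,\dots,q_s$ has one of length $s$. Indeed, with $t_0:=0$,

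$$t_j=q_{j-1}+\min\{0,t_{j-1}\}-q_j\quad(1\le j\le s),\qquad \min_j q_j=q_s+\min\{0,t_s\}.\tag{3}$$

We use quantifier elimination, semialgebraic choice, triangulation and Hardt's triviality theorem in their standard forms [9, 18]. A family $(T_\tau)$ is semialgebraic if its index set and the set $\{(\tau,y)\mid y\in T_\tau\}$ are.

Let $\chi$ be the Euler characteristic with compact supports. It is additive, is invariant under semialgebraic bijections, and equals $(-1)^j$ on an open $j$-cell. If all fibres of a semialgebraic map $A\to B$ have characteristic $e$, then $\chi(A)=e\chi(B)$. For an integer-valued semialgebraic function $\varphi$, put $\int\varphi\,d\chi:=\sum_j j\,\chi(\varphi^{-1}(j))$.

A *sum of signs* is a finite sum $\sum_j\operatorname{sgn}q_j$ with polynomials $q_j$. Sums of signs form a ring. We need the following two known results.

**Theorem 2.1** (Bröcker and Scheiderer; see [9, Sect. 6.5]) *Let $k\ge1$, and let $V$ be an algebraic set of dimension at most $k$ over a real closed field. Every subset of $V$ defined by finitely many simultaneous strict polynomial inequalities can be defined by $k$ such inequalities.*

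**Theorem 2.2** (See [16] and [17, Theorem 3.1]) *If $Z\subset\mathbb R^N\times\mathbb R^M$ is algebraic, then $a\mapsto\chi(\{y\mid(a,y)\in Z\})$ is a sum of signs on $\mathbb R^N$.*

It suffices to know Theorem 2.2 for compact fibres, where $\chi$ is the usual Euler characteristic. Indeed, stereographic compactification adds one point to every fibre and keeps the family algebraic.

For a single real set, part (ii) of the next lemma is due to McCrory and Parusiński [15]. We need it uniformly in a family.

**Lemma 2.1**

(i) *If $\varphi(a,y)$ is a sum of signs, then so is $a\mapsto\int\varphi(a,y)\,d\chi(y)$.*

(ii) *Let $(T_\tau)$ be a semialgebraic family of subsets of $\mathbb R^M$ of dimension at most $k$. There is $N$ such that every function $2^k\mathbf 1_{T_\tau}$ is the sum of the signs of $N$ polynomials of degree at most $N$.*

*Proof* (i) Apply Theorem 2.2 to the identity
$$\int\operatorname{sgn}q(a,y)\,d\chi(y)=\chi(\{(y,t)\mid t^2=q(a,y)\})-\chi(\mathbb R^M).$$

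(ii) Let $T$ be a semialgebraic set of dimension at most $k$ over any real closed field. Its Zariski closure also has dimension at most $k$. By Theorem 2.1, $T$ is therefore a finite disjoint union of sets $\{q_0=0,\ q_1>0,\dots,q_k>0\}$. This holds for $k=0$ as well, since finite sets are algebraic. The indicator of such a set, multiplied by $2^k$, equals

$$(1-\operatorname{sgn}q_0^2)\prod_{i=1}^k(\operatorname{sgn}q_i+\operatorname{sgn}q_i^2).$$

Hence $2^k\mathbf 1_T$ is a sum of signs.

The assertion that $N$ suffices for $T_\tau$ is a first-order formula $\Theta_N(\tau)$ with real coefficients, and $\Theta_N$ implies $\Theta_{N+1}$. Suppose that no $\Theta_N$ holds for all $\tau$. The compactness theorem of first-order logic gives a real closed extension of $\mathbb R$, and an index $\tau$ over it, for which every $\Theta_N$ fails. The bound $\dim T_\tau\le k$ persists in this extension by the Tarski–Seidenberg principle. This contradicts the preceding paragraph. □

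## 3 Lower Bounds for Separation Functions and the Duality Gap

For $0<\varepsilon<1$, put

$$B_\varepsilon:=\{z\in\mathbb R^n\mid\varepsilon\le|z_i|\le1,\ \forall i\},\qquad B^+_\varepsilon:=[\varepsilon,1]^n,\qquad B^-_\varepsilon:=B_\varepsilon\setminus B^+_\varepsilon .$$

Thus, $B_\varepsilon$ consists of $2^n$ cubes, of which only $B^+_\varepsilon$ meets $\mathcal H$. For $\sigma\in\{\pm1\}^n$, let $\sigma z$ be the coordinatewise product, and let $\sigma_I:=\prod_{i\in I}\sigma_i$.

### 3.1 A Parity Obstruction in the Image Space

In this subsection, we show that a semialgebraic family of small dimension cannot single out the cube $B^+_\varepsilon$ for all $\varepsilon$. The first lemma is the familiar leading-term argument; compare [14].

**Lemma 3.1** *Given finitely many nonzero polynomials $Q_j$ on $\mathbb R^n$, there is $z^*\in(0,1)^n$ such that each function $\sigma\mapsto\operatorname{sgn}Q_j(\sigma z^*)$ has the form $\pm\sigma_I$.*

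*Proof* Let the integer $L\ge2$ exceed all the degrees, and put $z_i^*:=\rho^{L^i}$. Distinct monomials give distinct powers of $\rho$. For small $\rho>0$, one monomial of each $Q_j$ therefore determines its sign at all the points $\sigma z^*$. □

**Lemma 3.2** *Let $0\le k\le n-2$, and let $(T_\tau)$ be a semialgebraic family of subsets of $\mathbb R^M$ of dimension at most $k$. For polynomials $E,F$ on $\mathbb R^n\times\mathbb R^M$, put*
$$\nu_\tau(z):=\chi(\{y\in T_\tau\mid E(z,y)=0,\ F(z,y)>0\}).$$
*There is $\varepsilon\in(0,1)$ such that no $\nu_\tau$ is both odd almost everywhere on $B^+_\varepsilon$ and even almost everywhere on $B^-_\varepsilon$.*

*Proof* By Lemma 2.1(ii), $2^k\mathbf 1_{T_\tau}(y)=\sum_{i=1}^N\operatorname{sgn}a_i(y)$ for some tuple $a=a^\tau$ of polynomials of degree at most $N$. Regard the coefficients of $a$ as additional variables. Multiply by $(1-\operatorname{sgn}E^2)(\operatorname{sgn}F+\operatorname{sgn}F^2)$ and integrate in $y$. Lemma 2.1(i) gives finitely many polynomials $Q_j$, independent of $\tau$, such that

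$$2^{k+1}\nu_\tau(z)=\sum_j\operatorname{sgn}Q_j(a^\tau,z).\tag{4}$$

Suppose that, for every integer $l\ge2$, some $\tau_l$ has the stated parities for $\varepsilon=1/l$. Pass to a subsequence along which each $Q_j(a^{\tau_l},\cdot)$ either is always the zero polynomial or, divided by the norm of its coefficient vector, converges to a nonzero polynomial $Q_j^\infty$. Discard the indices of the first kind, and apply Lemma 3.1 to the $Q_j^\infty$.

There is then a compact neighbourhood $U\subset(0,1)^n$ of $z^*$ such that, for large $l$ and all $z\in U$, each function $\sigma\mapsto\operatorname{sgn}Q_j(a^{\tau_l},\sigma z)$ has the form $\pm\sigma_I$. Since $\sum_\sigma\sigma_I\in\{0,2^n\}$, it follows from (4) that

$$\sum_\sigma\nu_{\tau_l}(\sigma z)\in2^{n-k-1}\mathbb Z\subset2\mathbb Z,\qquad\forall z\in U.$$

On the other hand, $U\subset B^+_{1/l}$ for large $l$. For almost every $z\in U$, exactly one term of this sum is then odd, which is a contradiction. □

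### 3.2 The Length Needed for a Zero Duality Gap

We first extend the obstruction to representations with completely arbitrary maps $C_j$.

**Lemma 3.3** *Let $s\le n-2$ and $D$ be given. There is $\varepsilon\in(0,1)$ such that no function $W:\mathbb R^n\to\mathbb R$ with a representation of length $s$ and degree $D$ is both positive on $B^+_\varepsilon$ and nonpositive on $B^-_\varepsilon$.*

*Proof* Consider the following statement about $\varepsilon$, in which $c_j\in\mathcal P_D$ and $t_j\in\mathbb R$:

$$\begin{gathered}\exists c_1\,\forall t_1\cdots\exists c_s\,\forall t_s\,\exists c_{s+1}\,\forall z\in B_\varepsilon:\\ \big[c_j(z)=t_j,\ \forall j\le s\big]\Rightarrow\big[c_{s+1}(z)>0\Leftrightarrow z\in B^+_\varepsilon\big].\end{gathered}\tag{5}$$

If $W$ has the stated signs, then (5) holds with $c_j=C_j(t_1,\dots,t_{j-1})$. It thus suffices to find $\varepsilon$ for which (5) fails.

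Since (5) is a first-order formula, the set $J$ of all $\varepsilon\in(0,1)$ satisfying it is semialgebraic. Apply semialgebraic choice to its existential quantifiers from left to right. This gives semialgebraic maps $\widetilde C_j:J\times\mathbb R^{j-1}\to\mathcal P_D$ such that the choices $c_j=\widetilde C_j(\varepsilon,t_1,\dots,t_{j-1})$ verify (5). The sets

$$T_\varepsilon:=\big\{\big(t,\widetilde C_1(\varepsilon),\dots,\widetilde C_{s+1}(\varepsilon,t_1,\dots,t_s)\big)\mid t\in\mathbb R^s\big\},\qquad\varepsilon\in J,$$

form a semialgebraic family of dimension $s$.

For $y=(t,c_1,\dots,c_{s+1})$, put $E:=\sum_{j\le s}(c_j(z)-t_j)^2$ and $F:=c_{s+1}(z)$. For every $z$, exactly one point of $T_\varepsilon$ satisfies $E=0$, because the equations determine $t_1,\dots,t_s$ successively. By (5), $\nu_\varepsilon=1$ on $B^+_\varepsilon$ and $\nu_\varepsilon=0$ on $B^-_\varepsilon$. Hence the number supplied by Lemma 3.2 does not belong to $J$. □

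Consider the bilinear program

$$(\mathrm P_m)\qquad\min\ x_0+\sum_{i=1}^m x_ix_{m+i},\quad\text{s.t.}\quad x\in X,\quad x_i\ge0,\quad i=1,\dots,m,$$

where $X:=[0,1]\times[-1,1]^m\times[0,1]^m$. Its optimal value is $0$.

**Theorem 3.1**

(i) *For all $m$ and $D$, there is $\delta>0$ with the following property. If $w$ satisfies Assumption $\mathcal A$ and has a representation of length $s<m$ and degree $D$, then $\alpha_w\le-\delta$ for $(\mathrm P_m)$ and every reference point. The set $\Pi$ is arbitrary.*

(ii) *The function $w(u,v;\pi)=u+\pi\min\{0,v_1,\dots,v_m\}$, $\pi\ge0$, satisfies Assumption $\mathcal A$ and has a representation of length $m$. It has no duality gap for any feasible problem* (P) *with $X$ compact and $f,g$ continuous.*

*Proof* (i) We may take $s=m-1=n-2$. Let $\varepsilon$ be given by Lemma 3.3, and put $\delta:=\varepsilon^2/2$. Fix $\pi\in\Pi$, write $r:=f(\bar x)$, and define

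$$W(z):=w\big(r+\delta+\varepsilon z_0/2,\,z_1,\dots,z_m;\pi\big)-r-\delta .$$

This function has a representation of length $s$ and degree $D$. By (1), $W(z)\ge\varepsilon z_0/2>0$ on $B^+_\varepsilon$. Lemma 3.3 therefore gives $z\in B^-_\varepsilon$ with $W(z)>0$.

Put $\gamma:=-\delta-\varepsilon z_0/2$, so that $|\gamma|\le\varepsilon$. If $z_0\le-\varepsilon$, then $\gamma\ge0$. Otherwise, $z_i\le-\varepsilon\le\gamma$ for some $i\ge1$. In both cases,
$$\gamma\in[\min\{0,z_1,\dots,z_m\},\,1].$$
On the set $\{x\in X\mid g(x)=(z_1,\dots,z_m)\}$, the objective of $(\mathrm P_m)$ takes every value in this interval. Choose $x$ in this set with $f(x)=\gamma$. Then

$$L_w(x,\pi)=r-w(r-\gamma,g(x);\pi)=-\delta-W(z)<-\delta .$$

Since $\pi$ is arbitrary, $\alpha_w\le-\delta$.

(ii) Assumption $\mathcal A$ is immediate, and the length follows from (3). The rest is the classical penalty argument. Let $x^j$ minimize
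$$L_w(\cdot,j)=f+j\max\{0,-g_1,\dots,-g_m\}.$$
The minimal values do not exceed the optimal value of (P), and $f$ is bounded. Hence any cluster point $\hat x$ of $(x^j)$ is feasible. Since $\alpha_w\ge f(x^j)$ for all $j$, we get $\alpha_w\ge f(\hat x)$. □

*Remark 3.1* The problem $(\mathrm P_m)$ is well behaved: its constraints are linear, and the penalty in (ii) is exact at $\pi=m$. Theorem 3.1 shows that this penalty and the augmented Lagrangian have the least length compatible with a zero gap on compact problems. Additional parameters, even infinitely many, cannot replace a single operation.

### 3.3 The Number of Parameters Under Pseudoconvexity

Without a condition on the dependence on $\pi$, one parameter always suffices for Assumption $\mathcal A$.

*Example 3.1* Let $\lambda:\mathbb R_+\to\mathbb R^m_+$ be a smooth curve passing through the origin and through all positive integer multiples of the coordinate vectors. Then $u+\langle\lambda(\pi),v\rangle$ satisfies Assumption $\mathcal A$ and has length $0$.

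In the usual schemes, $w$ is convex in $\pi$, so that the dual function is concave. We allow pseudoconvexity, that is,

$$\langle\nabla_\pi w(z;\pi),\pi'-\pi\rangle\ge0\ \Rightarrow\ w(z;\pi')\ge w(z;\pi).\tag{6}$$

**Assumption $\mathcal G$** $\Pi\subset\mathbb R^d$ is convex, $d\ge1$, and every $w(z;\cdot)$ is differentiable and pseudoconvex. There are a representation (2) of length $s$ and maps $G_i:\Pi\times\mathbb R^s\to\mathcal P_D$ such that

$$\frac{\partial w}{\partial\pi_i}(z;\pi)=G_i(\pi,t_1,\dots,t_s)(z),\qquad i=1,\dots,d.\tag{7}$$

The restrictions of the maps $C_j$ and $G_i$ to the arguments that occur in (2) and (7) are continuous.

*Remark 3.2* If the $C_j$ are of class $C^1$, the chain rule gives (7) after enlarging $D$. This covers the augmented Lagrangian of Example 2.1. Continuous nonsmooth operations that do not involve $\pi$, such as those in Theorem 3.1(ii), are also admitted. Neither $\Pi$ nor the operations need be semialgebraic.

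A minimizing parameter solves a fixed point equation, so it is not produced by a recursion such as (2). Semialgebraic choice would lose the continuity on which the existence of a fixed point depends. We therefore replace a continuous graph by a semialgebraic cycle in the same homology class. Put $h:=1$ on $\mathbb R^n_{++}$ and $h:=-1$ elsewhere.

**Lemma 3.4** *Let $1\le k\le n-2$, and let $\Psi:\mathbb R^n\times\mathbb R^e\to\mathbb R^k$ and $F:\mathbb R^n\times\mathbb R^e\to\mathbb R$ be polynomial. There is $\varepsilon\in(0,1)$ such that, for every bounded continuous map $\Phi:\mathbb R^k\to\mathbb R^e$, the system*

$$\xi=\Psi(z,\Phi(\xi)),\qquad h(z)F(z,\Phi(\xi))\le0\tag{8}$$

*has a solution $(z,\xi)\in B_\varepsilon\times\mathbb R^k$.*

*Proof* *Step 1: a family independent of $\Phi$.* For $\tau=(\varepsilon,\delta,R,S)\in(0,1)^2\times\mathbb R^2_{++}$, let $Y_\tau$ consist of the pairs $(\xi,\eta)$ with $\|\xi\|\le S$ and $\|\eta\|\le R$ such that

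$$\|\xi-\Psi(z,\eta)\|\ge\delta\quad\text{or}\quad h(z)F(z,\eta)\ge\delta,\qquad\forall z\in B_\varepsilon.\tag{9}$$

Let $Y'_\tau$ be the part of $Y_\tau$ where $\|\xi\|=S$. These are semialgebraic families of compact sets.

By Hardt's theorem and triangulation, the index set splits into finitely many semialgebraic pieces with the following property. For each piece, there are a finite simplicial pair $(\Delta,\Delta')$ and homeomorphisms of pairs
$$\theta_\tau:(|\Delta|,|\Delta'|)\to(Y_\tau,Y'_\tau),$$
jointly semialgebraic in $\tau$ and the point.

Consider all the sets $\theta_\tau(|c|)-(a,0)$, where $a\in\mathbb R^k$ and $|c|$ is the union of a set $c$ of closed $k$-simplices of $\Delta$. There are finitely many choices of $c$. These sets therefore form a semialgebraic family of dimension at most $k$. Apply Lemma 3.2 to this family, with $E:=\|\xi-\Psi(z,\eta)\|^2$ and the given $F$, and fix the resulting $\varepsilon$.

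*Step 2: the graph of $\Phi$.* Suppose that (8) has no solution for some $\Phi$. Choose

$$R>\sup\|\Phi\|,\qquad S>1+\max\{\|\Psi(z,\eta)\|\mid z\in B_\varepsilon,\ \|\eta\|\le R\}.$$

The function
$$\max\{\|\xi-\Psi(z,\Phi(\xi))\|,\ h(z)F(z,\Phi(\xi))\}$$
is continuous and positive on the compact set $B_\varepsilon\times\{\|\xi\|\le S\}$. Let $\delta\in(0,1)$ be a lower bound for it, and put $\tau:=(\varepsilon,\delta,R,S)$. Then $\xi\mapsto(\xi,\Phi(\xi))$ maps the ball $\{\|\xi\|\le S\}$ into $Y_\tau$ and its boundary into $Y'_\tau$.

Let $\kappa\in H_k(Y_\tau,Y'_\tau;\mathbb Z_2)$ be the image of the fundamental class of the ball. Represent $\kappa$, through $\theta_\tau$, by a relative simplicial cycle $c$, and put $T:=\theta_\tau(|c|)$.

*Step 3: counting solutions on $T$.* Let $z\in B_\varepsilon$ and $\|a\|<\delta$, and put $N_z(\xi,\eta):=\xi-\Psi(z,\eta)$. On $Y'_\tau$, we have $\|\xi-\lambda\Psi(z,\eta)\|>1$ for all $\lambda\in[0,1]$. Thus, $N_z$ is homotopic to the projection $(\xi,\eta)\mapsto\xi$ as a map of pairs
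$$(Y_\tau,Y'_\tau)\to(\mathbb R^k,\mathbb R^k\setminus\{a\}).$$
The projection sends $\kappa$ to the nonzero class, and hence so does $N_z$.

Fix $z$ and apply Hardt's theorem to $N_z|_T$. Since $\dim T\le k$, the following holds for all $a$ outside a set of dimension less than $k$: the fibre $T\cap N_z^{-1}(a)$ is finite, it avoids the images of the simplices of dimension less than $k$, and $N_z|_T$ is a local homeomorphism at each of its points. Each point has local degree $1$ modulo $2$, and the local degrees add up to $(N_z)_*\kappa\ne0$. Consequently, for almost every $a$ with $\|a\|<\delta$, the fibre has an odd number of points.

The set of pairs $(z,a)$ with this property is semialgebraic. By Fubini's theorem, we can fix $a$ with $\|a\|<\delta$ for which the property holds for almost every $z\in B_\varepsilon$. By (9), every point of the fibre satisfies $h(z)F(z,\eta)\ge\delta$. Hence, for the member $T-(a,0)$ of our family, the function $\nu$ of Lemma 3.2 is odd almost everywhere on $B^+_\varepsilon$ and vanishes on $B^-_\varepsilon$. This contradicts the choice of $\varepsilon$. □

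**Theorem 3.2** *If $w$ satisfies Assumptions $\mathcal A$ and $\mathcal G$, then $d+s\ge m$.*

*Proof* Suppose that $k:=d+s\le m-1=n-2$. For
$$\eta=(\pi,c_1,\dots,c_{s+1},q_1,\dots,q_d)\in\mathbb R^d\times\mathcal P_D^{\,s+1+d},$$
define the polynomial maps

$$\Psi(z,\eta):=\big(\pi-(q_1(z),\dots,q_d(z)),\ c_1(z),\dots,c_s(z)\big),\qquad F(z,\eta):=c_{s+1}(z).$$

Let $\varepsilon$ be given by Lemma 3.4.

By Assumption $\mathcal G$ and induction, the quantities $t_j$ in (2) are continuous in $(z,\pi)$, and so is $w$. By (1), the open sets $\{z\mid w(z;\pi)<0\}$ cover the compact set $B^-_\varepsilon$. Let $\Pi_0\subset\Pi$ be the convex hull of the parameters of a finite subcover. Since $w\ge u>0$ on $B^+_\varepsilon$, we have

$$h(z)\min_{\pi\in\Pi_0}w(z;\pi)>0,\qquad\forall z\in B_\varepsilon.\tag{10}$$

The arguments of $C_j$ and $G_i$ that occur for $(z,\pi)\in B_\varepsilon\times\Pi_0$ form compact sets. By Tietze's theorem, we may redefine these maps outside those sets so that they are bounded and continuous everywhere. Let $\operatorname{pr}$ be the Euclidean projection onto $\Pi_0$. For $\xi=(\zeta,t)\in\mathbb R^d\times\mathbb R^s$, put $\pi:=\operatorname{pr}\zeta$ and

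$$\Phi(\xi):=\big(\pi,\ C_1(\pi),\dots,C_{s+1}(\pi,t),\ G_1(\pi,t),\dots,G_d(\pi,t)\big).$$

This map is bounded and continuous, so (8) has a solution $(z,\xi)$ with $z\in B_\varepsilon$.

The last $s$ equations in (8) show successively that $t_1,\dots,t_s$ are the quantities (2) at $(z,\pi)$. By (7), the first $d$ equations then give $\zeta=\pi-\nabla_\pi w(z;\pi)$. Since $\pi=\operatorname{pr}\zeta$, we obtain
$$\langle\nabla_\pi w(z;\pi),\pi'-\pi\rangle\ge0,\qquad\forall\pi'\in\Pi_0.$$
By (6), $\pi$ minimizes $w(z;\cdot)$ on $\Pi_0$. Thus, $F(z,\Phi(\xi))=\min_{\Pi_0}w(z;\cdot)$, and the inequality in (8) contradicts (10). □

*Remark 3.3* Take $\Pi=\mathbb R^d_+$ and $w=u+\langle\pi,q(v)\rangle$ with a polynomial map $q$. Then (1) says that $\mathbb R^m_+=\{v\mid q(v)\in\mathbb R^d_+\}$, and we recover the bound $d\ge m$ of [9, 10]. Already for $s=0$, Theorem 3.2 extends that bound to every convex parameter set and every $C^1$ pseudoconvex dependence on the parameter.

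### 3.4 Semialgebraic Separation Functions and Sharpness

For semialgebraic operations, differentiability can be dropped and pseudoconvexity can be replaced by a topological condition.

**Assumption $\mathcal S_b$** $\Pi\subset\mathbb R^d$ is semialgebraic, $d\ge1$, and $\Pi\subset\operatorname{cl}\operatorname{int}\Pi$. The function $w$ has a representation of length $s$ with semialgebraic maps $C_j$. Every $w(z;\cdot)$ is continuous, and every set $\{\pi\in\operatorname{int}\Pi\mid w(z;\pi)<\gamma\}$ has at most $b$ connected components, each of them contractible.

The condition on the sublevel sets holds with $b=1$ when $\Pi$ is convex and $w$ is quasiconvex in $\pi$.

Let $\mathcal Z_j$ be the additive group of functions $\varphi:\{\pm1\}^m\to\mathbb Z$ such that $2^j\varphi$ is an integer combination of the $\sigma_I$. Clearly, $\mathcal Z_j\subset\mathcal Z_{j+1}$ and $\mathcal Z_i\mathcal Z_j\subset\mathcal Z_{i+j}$.

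**Lemma 3.5** *Let $k\ge1$, and let $\varphi\in\mathcal Z_k$ take values in $\{0,\dots,b\}$ and vanish exactly at $(1,\dots,1)$. Then $m\le bk$.*

*Proof* Put $e_i:=(1-\sigma_i)/2$ and $e_I:=\prod_{i\in I}e_i$. There is a unique expansion $\varphi=\sum_Ia_Ie_I$, and its coefficients are integers. Substituting $\sigma_i=1-2e_i$ in $2^k\varphi$ shows that $2^{|I|}$ divides $2^ka_I$.

Let $j\ge1$. We have $j\binom{a_I}{j}=a_I\binom{a_I-1}{j-1}$, and the largest power of $2$ dividing $j$ divides $2^{(j-1)k}$. Hence $2^{|I|}$ divides $2^{jk}\binom{a_I}{j}$. Since $e_I$ takes only the values $0$ and $1$,
$$\binom{a_Ie_I}{j}=\binom{a_I}{j}e_I\in\mathcal Z_{jk}.$$
Vandermonde's identity now gives $\binom{\varphi}{j}\in\mathcal Z_{jk}$. Therefore, $\mathcal Z_{bk}$ contains

$$\sum_{j=0}^b(-1)^j\binom{\varphi}{j}=\mathbf 1_{\{\varphi=0\}}=2^{-m}\sum_I\sigma_I .$$

The functions $\sigma_I$ are linearly independent, so $m\le bk$. □

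**Theorem 3.3** *If $w$ satisfies Assumptions $\mathcal A$ and $\mathcal S_b$, then $m\le b(d+s)$.*

*Proof* Put $k:=d+s$. The semialgebraic set

$$T:=\big\{\big(\pi,t,C_1(\pi),\dots,C_{s+1}(\pi,t)\big)\mid\pi\in\operatorname{int}\Pi,\ t\in\mathbb R^s\big\}$$

has dimension $k$. Write its points as $(\pi,t,c_1,\dots,c_{s+1})$, and let
$$\psi(v,\gamma):=\chi(\{\pi\in\operatorname{int}\Pi\mid w(1,v;\pi)=\gamma\}).$$
This level set is in semialgebraic bijection with the subset of $T$ defined by the polynomial equations $c_j(1,v)=t_j$, $j\le s$, and $c_{s+1}(1,v)=\gamma$. The indicator of an algebraic set is a sum of signs. By Lemma 2.1, we thus have
$$2^k\psi(v,\gamma)=\sum_j\operatorname{sgn}Q_j(v,\gamma)$$
with nonzero polynomials $Q_j$.

Let $Q_j^*(v)$ be the leading coefficient of $Q_j(v,-\gamma)$ as a polynomial in $\gamma$. Apply Lemma 3.1, in $\mathbb R^m$, to the $Q^*_j$, and let $v^*$ be the resulting point. There is $\gamma_0<0$ such that

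$$2^k\psi(\sigma v^*,\gamma)=\sum_j\operatorname{sgn}Q_j^*(\sigma v^*),\qquad\forall\gamma\le\gamma_0,\ \forall\sigma\in\{\pm1\}^m.\tag{11}$$

Let $\varphi(\sigma)$ be the number of components of the open set
$$U_\sigma:=\{\pi\in\operatorname{int}\Pi\mid w(1,\sigma v^*;\pi)<\gamma_0\}.$$
By Poincaré duality, each contractible component has characteristic $(-1)^d$. By (11), all fibres of $w(1,\sigma v^*;\cdot):U_\sigma\to(-\infty,\gamma_0)$ have the same characteristic. Hence

$$(-1)^d\varphi(\sigma)=\chi(U_\sigma)=-\psi(\sigma v^*,\gamma_0).$$

Together with (11) and the choice of $v^*$, this gives $\varphi\in\mathcal Z_k$.

By (1), $\varphi(1,\dots,1)=0$. For every other $\sigma$, the set $U_\sigma$ is nonempty by (1), the continuity in $\pi$ and the density of $\operatorname{int}\Pi$. Since $\varphi\le b$, Lemma 3.5 applies. □

We now show that Theorems 3.2 and 3.3 describe the possible sizes exactly.

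**Corollary 3.1** *Let $d,b\ge1$ and $s\ge0$ be integers.*

(i) *A function satisfying Assumptions $\mathcal A$ and $\mathcal G$ with these $d$ and $s$ exists if and only if $m\le d+s$.*

(ii) *A function satisfying Assumptions $\mathcal A$ and $\mathcal S_b$ with these $d$ and $s$ exists if and only if $m\le b(d+s)$.*

*Proof* Only the existence remains to be shown. For a list $(i_1,\dots,i_{d+s})$ of constraint indices, with repetitions allowed, consider

$$u+\lambda_1\min\{v_{i_1},\dots,v_{i_{s+1}}\}+\sum_{l=2}^d\lambda_lv_{i_{s+l}},\qquad\lambda\in\mathbb R^d_+.\tag{12}$$

By (3), this function has a continuous semialgebraic representation of length $s$, in which $t_1,\dots,t_s$ do not depend on $\lambda$. It is affine in $\lambda$, and Assumption $\mathcal G$ holds. If $m\le d+s$, choose a list containing every index. Then Assumption $\mathcal A$ holds, which proves (i).

If $m\le b(d+s)$, choose $b$ lists that together contain every index. Let $\Pi$ be the union of $b$ translates of $[0,1)^d$ with disjoint closures. On the $j$th translate, use (12) with the $j$th list and with $\lambda_l=\pi_l/(1-\pi_l)$ in local coordinates. Assumption $\mathcal A$ holds. In each open cube, a strict sublevel set is empty or homeomorphic to a convex set, so Assumption $\mathcal S_b$ holds as well. □

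*Remark 3.4* The results also settle a semidefinite constraint of order $r$. Replace $\mathbb R^m_+$ by the cone of positive semidefinite $r\times r$ matrices in (P), in $\mathcal H$ and in (1). Restricting $w$ to diagonal matrices gives the three lower bounds with $m=r$.

Conversely, let $p_1(V),\dots,p_r(V)$ be the elementary symmetric functions of the eigenvalues of a symmetric matrix $V$. They are polynomials in $V$ that vanish at $0$, and they are all nonnegative exactly when $V$ is positive semidefinite. Substituting $v_i=p_i(V)$ in Theorem 3.1(ii) and in (12) attains the bounds. Thus, the relevant size is the order $r$ rather than the dimension $r(r+1)/2$.

## 4 Conclusions

The ISA describes a duality scheme by a single function on the image space, which makes it possible to ask how small such a scheme can be. Under Assumption $\mathcal A$, we have shown that $m$ is the least length that closes the duality gap on all compact problems with continuous data and $m$ inequality constraints. Under either Assumption $\mathcal G$ or Assumption $\mathcal S_1$ in addition, the number of parameters and the length add up to at least $m$. Every such division of $m$ with at least one parameter occurs, and the classic Lagrangian is the extreme case of length zero.

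Two questions remain open. Our proof gives no explicit value for the gap $\delta$ of Theorem 3.1 in terms of $m$ and the degree. We also do not know whether $d+s\ge m$ holds for every function satisfying Assumption $\mathcal A$ that is convex in the parameter, when its representation satisfies neither Assumption $\mathcal G$ nor Assumption $\mathcal S_1$.
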